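# The Optimal Time Scale of Curvature Decay for Discrete Ricci Flow on Attributed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Ricci flow has been proposed as an evolution law for node features because it should equilibrate all edges in a data-independent time. The existing guarantee assumes that, along the unknown trajectory, the curvature of an edge is a bi-Lipschitz function of its own weight. We remove this assumption for normalized Forman curvature and Ricci–Foster curvature on every graph, and for Ollivier and Lin–Lu–Yau curvature on graphs of girth at least six. On a graph with $m$ edges whose initial weights differ by a factor of at most $\exp(D)$, every edge stays within $\delta$ of a data-independent limiting curvature after time
$$O\big(D/\delta+\ln m/\delta^2\big).$$
The constant is absolute, and no equilibrium weight needs to exist. Both terms are optimal, already on trees of maximum degree three. For bounded cosine weights the dependence on $m$ disappears, and the exponent of $\delta$ remains optimal.

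## 1 Introduction

Continuous-depth graph neural networks evolve node representations by a differential equation, so the time that equation needs to equilibrate plays the role of depth. Chen et al. (2025) base their Graph Neural Ricci Flow on the attribute discrete Ricci flow (Attri-DRF), in which each edge weight is a similarity of node features. Their Theorem 3 states that the curvature of an edge first falls to $\delta$ within time $O(\ln\delta^{-1})$. Zhou et al. (2026) use the same statement for hypergraphs.

That theorem assumes
$$L|w_e(t)-w_e(s)|\le|\kappa_e(t)-\kappa_e(s)|\le L'|w_e(t)-w_e(s)|\qquad\text{for all }s,t. \tag{1}$$
Under (1), the weight $w_e$ solves a scalar autonomous Lipschitz equation. An edge that is flat at one instant must then stay flat, whatever its neighbors do. The assumption thus leaves out the interaction between edges, and any dependence on the graph is hidden in $L$.

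The coupled system has since been studied for Lin–Lu–Yau curvature at girth at least six (Lin & Liu, 2026) and for Ricci–Foster curvature (Chen & Hua, 2026a). Both works prove exponential convergence when some weight attains the target curvature. Their statements do not control the constants in terms of the size of the graph, and many graphs have no weight of constant curvature.

We determine the worst-case equilibration time without either assumption. Our contributions are:

1. We prove the bound $O(D/\delta+\ln m/\delta^2)$, for all edges simultaneously and all later times (Theorem 2). This is the main result. It involves no degree, diameter or spectral gap.
2. For cosine weights we obtain a bound independent of the graph. On each fixed graph we also recover the rate $O(\ln\delta^{-1})$ without (1) (Theorem 3).
3. We prove matching lower bounds (Theorem 4). In particular, a logarithmic equilibration time cannot hold uniformly over graphs.

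## 2 Preliminaries

**Notations.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, simple and connected, with $n$ nodes, $m$ edges and degrees $d_i$. Edge weights are positive, and $r_e=\ln w_e$. We write $p_{ij}=w_{ij}/\sum_{k\sim i}w_{ik}$ and $\operatorname{osc}r=\max_e r_e-\min_e r_e$. The letters $e,f$ denote edges, and $\mathrm e$ is Euler's number.

**Edge curvature on weighted graphs.** We use Forman curvature in the normalization of Jost & Münch (2021), with each node weighted by the sum of its edge weights:
$$F_{ij}=2(p_{ij}+p_{ji}-1).$$
Treating weights as resistances, let $R_{ij}$ be the effective resistance. The Ricci–Foster curvature (Dawkins et al., 2024) is
$$\kappa^{\rm RF}_{ij}=\frac1{d_i}+\frac1{d_j}-\frac{R_{ij}}{w_{ij}}.$$
For $\alpha\in[0,1)$, let $\mu_i^\alpha$ put mass $\alpha$ at $i$ and mass $(1-\alpha)p_{ik}$ at each neighbor $k$. The Ollivier curvature (Ollivier, 2009) is $\kappa^\alpha_{ij}=1-W_1(\mu_i^\alpha,\mu_j^\alpha)$, with transport cost the hop distance. Chen et al. (2025) use $\kappa^0$. The Lin–Lu–Yau curvature (Lin et al., 2011) is $\lim_{\alpha\to1}\kappa^\alpha/(1-\alpha)$.

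**Discrete Ricci flow.** The flow $w_e'=-\kappa_ew_e$ reads
$$r'=-\kappa(r). \tag{2}$$
We abbreviate $\kappa(r(t))$ to $\kappa(t)$. An *Attri-DRF* is a path of node features whose weights $w_{ij}=w(\boldsymbol h_i,\boldsymbol h_j)>0$ satisfy (2). The *cosine weights* are $w_{ij}=\cos(\boldsymbol h_i,\boldsymbol h_j)+1+\epsilon$, with $0<\epsilon\le1$. Their logarithms lie in an interval of length $D_\epsilon=\ln(1+2/\epsilon)$.

If $\kappa(t)\to\kappa^*$, the *settling time* is
$$T_\delta=\sup\{t\ge0:\|\kappa(t)-\kappa^*\|_\infty\ge\delta\},\qquad \sup\emptyset=0.$$
A bound on $T_\delta$ also bounds the first hitting time of every edge.

## 3 Diffusive Curvatures

We replace (1) by a property of the curvature formula, which can be checked once for all graphs and all data.

**Definition.** A curvature is *$K$-diffusive* if $\kappa_e=\min\{g_e,\gamma\}$, where $\gamma\in(-\infty,\infty]$ is a constant and $g:\mathbb R^{\mathcal E}\to\mathbb R^{\mathcal E}$ is $C^1$, with Jacobian $J=J(r)$ satisfying the following at every $r$.

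**(C1)** $J$ is symmetric, $c_{ef}:=-J_{ef}\ge0$ for $e\ne f$, and $J_{ee}=\sum_{f\ne e}c_{ef}\le K$.

**(C2)** For all disjoint $A,B\subseteq\mathcal E$,
$$\sum_{e\in A,\,f\in B}c_{ef}\le K\Big(\sum_{e\in A}\frac1{w_e}\Big)^{1/2}\Big(\sum_{f\in B}w_f\Big)^{1/2}.$$

By (C1), curvature below the cap $\gamma$ obeys a heat equation on the edges. Condition (C2) says that very heavy edges interact weakly with very light ones. Neither condition asks for a positive lower bound on any derivative.

> **Lemma 1.** *On every graph, $F$ and $\kappa^{\rm RF}$ are $3$-diffusive with $\gamma=\infty$, also after subtracting any prescribed curvature vector. On graphs of girth at least six, every $\kappa^\alpha$ is $3$-diffusive, and the Lin–Lu–Yau curvature equals $F$.*

Some restriction on the curvature is necessary. On a triangle with weights $(a,b,b)$ and $a\ge b$, one has $\kappa^0=(\frac b{a+b},\frac12,\frac12)$. The limit is $(\frac12,\frac12,\frac12)$ if $a=b$ initially, and $(0,\frac12,\frac12)$ if $a>b$. So it depends on the data. On a triangle with equal weights $w$, the Forman and resistance formulas (12) and (15) of Chen et al. (2025) give $2-4\sqrt w$ and $-w$. Both flows blow up from $w=1$, which is why we use the versions in Section 2.

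## 4 Uniform Curvature Decay

### 4.1 Arbitrary weights

> **Theorem 2.** *Let $\kappa$ be $K$-diffusive. There is a vector $\kappa^*$, independent of the initial weights, such that every solution of (2) with $\operatorname{osc}r(0)\le D$ satisfies, for all $t>0$,*
> $$\|\kappa(t)-\kappa^*\|_\infty\le\frac{D+8\ln(2m)}t+17\sqrt{\frac{K\ln(2m)}t}. \tag{3}$$
> *If $\gamma=\infty$, then $\kappa^*$ is the vector of least Euclidean norm in the closure of the set of attainable curvatures.*

For the curvatures of Lemma 1 and $\delta\le1$, this gives $T_\delta=O(D/\delta+\ln(2m)/\delta^2)$ with an absolute constant. The proof shows that an exponential moment of $u=r+t\kappa$ grows slowly. Since $(r/t)'=-u/t^2$, that estimate yields both the limit and the rate.

Theorem 2 applies to an Attri-DRF with any similarity function, for as long as it exists. For the attention similarity $w_{ij}=\exp\langle\boldsymbol h_i,\boldsymbol h_j\rangle$, one exists for all time from any linearly independent initial features (Appendix B.2).

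### 4.2 Cosine weights

> **Theorem 3** (informal). *Along an Attri-DRF with cosine weights and $K$-diffusive curvature, $\|\kappa(t)\|_\infty\le5D_\epsilon\sqrt{K/t}$ on every graph. If the flow exists for all time and the edges form one interacting system, then $T_\delta=O(\ln\delta^{-1})$, with constants that depend on the graph but not on the features.*

Cosine weights cannot always sustain the flow. We have $\sum_eF_e=2(n-m)$, so for $m>n$ the flow of $F$ exhausts their range by time $mD_\epsilon/(2(m-n))$. Long-time statements on such graphs need either a prescribed curvature or the unbounded weights allowed in Theorem 2.

### 4.3 Optimality

> **Theorem 4** (informal). *For Forman and Lin–Lu–Yau curvature, the worst-case settling time is $\Theta(D/\delta+\ln m/\delta^2)$ when $m\ge\delta^{-2}$. For their normalized flows with cosine weights and fixed $\epsilon$, it is $\Theta(\delta^{-2})$.*

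The lower bound $\ln m/\delta^2$ also holds for $\kappa^0$ on trees, where the limiting curvature is exactly zero.

## 5 Conclusion

For diffusive curvatures, all edges equilibrate together, in a time logarithmic in the size of the graph and quadratic in the inverse accuracy. Neither dependence can be improved. These results concern the exact flow (2). They do not cover a trained network that approximates it, or hop-distance Ollivier curvature on graphs with short cycles.

# A Related Work

## A.1 Convergence of discrete Ricci flows

The Laplacian structure (C1) goes back to Chow & Luo (2003) for circle packings. Lin & Liu (2026) and Chen & Hua (2026a) use it for $F$ and $\kappa^{\rm RF}$, and our proof of the exponential part of Theorem 3 adapts this standard argument. Chen & Hua (2026b) identify the limit of a vertex-conformal flow for unattainable targets. Bai et al. (2026) and Li & Münch (2024) prove convergence for flows in which weights act as lengths. To our knowledge, condition (C2), estimate (3) and the lower bounds are new.

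## A.2 Nonexpansive dynamics and packing

Convergence of the velocity to a minimum-norm vector is classical; see Pazy (1971) and Hirai & Sakabe (2024). The content of Theorem 2 is its coordinatewise rate.

A rate of the same shape is known for the average loads in greedy tree and matroid packing (Thorup, 2007; Arkhipov & Kolmogorov, 2025), where exponential potentials are also used. Those averages correspond to $r(t)/t$, whereas (3) controls the instantaneous curvature. The combination $r-tr'$ is familiar from estimates for the smooth Kähler–Ricci flow.

The first part of Theorem 3 is an instance of the Baillon–Bruck (1996) bound for nonexpansive maps. See Cominetti et al. (2014) and, for continuous time, Bravo et al. (2017). We include a short finite-horizon proof based on their two-time recursion.

# B Proof

**Lemma B.1.** *Let $\kappa$ be $K$-diffusive and put $\Phi(r)=r-\kappa(r)/K$.*

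1. *$\Phi$ is nonexpansive in $\|\cdot\|_\infty$, and (2) has unique global solutions.*
2. *For two solutions, $\max_e(r_e-\tilde r_e)$ is nonincreasing. Along each solution, $\max_e\kappa_e$ is nonincreasing and $\min_e\kappa_e$ is nondecreasing.*
3. *Each of the inequalities $g_e<\gamma$ and $g_e\le\gamma$, once true, remains true.*

*Proof.* The matrix $I-J/K$ is stochastic, and $\Phi_e=\max\{r_e-g_e/K,\ r_e-\gamma/K\}$. So $\Phi$ preserves order and commutes with adding constants. Hence it is nonexpansive, and $\kappa$ is globally Lipschitz.

The difference $z=r-\tilde r$ satisfies $z_e'=K(\Phi_e(r)-\Phi_e(\tilde r)-z_e)\le K(\max z-z_e)$, so $\max z$ is nonincreasing. Apply this to a solution and its time shift by $h$, in both orders, divide by $h$, and let $h\to0$. This gives the claims about $\kappa$.

For finite $\gamma$, put $y=\gamma-g_e$. Then
$$-y'=\sum_{f\ne e}c_{ef}(\kappa_f-\kappa_e)\le K(\gamma-\kappa_e)=Ky_+.$$
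By scalar comparison, $y(s)\ge0$ implies $y(t)\ge y(s)\mathrm e^{-K(t-s)}$ for $t\ge s$. $\square$

**Lemma B.2.** *Let $\kappa$ be $K$-diffusive and $\psi(b)=b^2\mathrm e^{b/4}$. For every $r$ and every $x\in[0,\infty)^{\mathcal E}$,*
$$\sum_{\{e,f\}}c_{ef}\,\psi(|r_e-r_f|)\min\{x_e,x_f\}\le32K\sum_ex_e,$$
*where the sum on the left is over unordered pairs of distinct edges.*

*Proof.* Fix $U\subseteq\mathcal E$ and $s\ge0$. For $\tau\in\mathbb R$ let
$$A_\tau=\{e\in U:r_e>\tau+s/2\},\qquad B_\tau=\{f\in U:r_f<\tau-s/2\}.$$
By (C2) and the arithmetic–geometric mean inequality,
$$\sum_{e\in A_\tau,f\in B_\tau}c_{ef}\le\frac K2\Big(\sum_{e\in A_\tau}\mathrm e^{\tau-r_e}+\sum_{f\in B_\tau}\mathrm e^{r_f-\tau}\Big).$$
Integrating over $\tau$ gives
$$\sum_{\{e,f\}\subseteq U}c_{ef}\,(|r_e-r_f|-s)_+\le K|U|\mathrm e^{-s/2}.$$
Multiply by $\psi''(s)\ge0$ and integrate over $s\ge0$. We have $\int_0^\infty\psi''(s)(b-s)_+\,ds=\psi(b)$ and
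$$\int_0^\infty\psi''(s)\mathrm e^{-s/2}ds=\frac14\int_0^\infty s^2\mathrm e^{-s/4}ds=32.$$
This proves the lemma for $x=\mathbf 1_U$. For general $x$, take $U=\{e:x_e>\lambda\}$ and integrate over $\lambda>0$. $\square$

## B.1 Proof of Lemma 1

Subtracting a fixed vector does not change $J$. Throughout, put $a=\sum_{e\in A}1/w_e$ and $b=\sum_{f\in B}w_f$.

**Forman curvature.** For distinct edges $e=ij$ and $f=ik$, differentiation gives $c_{ef}=2p_{ij}p_{ik}$. Disjoint edges do not interact. Also
$$J_{ee}=2p_{ij}(1-p_{ij})+2p_{ji}(1-p_{ji})=\sum_{f\neq e}c_{ef}\le1,$$
so (C1) holds.

Let $a_i,b_i$ be the parts of $a,b$ coming from edges at node $i$. Let $x,y$ be the fractions of the total weight at $i$ carried by $A,B$. Node $i$ contributes $2xy$ to the left side of (C2). If $x>0$, then $a_ib_i\ge y/x$, and $x+y\le1$ gives
$$2xy\le\sqrt{y/x}\le\sqrt{a_ib_i}.$$
Since $\sum_ia_i=2a$ and $\sum_ib_i=2b$, Cauchy–Schwarz gives (C2) with constant $2$.

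**Ollivier curvature.** At girth at least six, distances among $i$, $j$ and their neighbors equal those in the tree formed by the edges at $i$ and $j$. On a tree, $W_1$ is the sum over edges of the absolute mass imbalance across the edge. With $s=p_{ij}+p_{ji}$, this gives $W_1=(1-\alpha)(2-s)+|1-(1-\alpha)s|$. Therefore
$$\kappa^\alpha=\min\{(1-\alpha)F,\ 2\alpha\}. \tag{4}$$
The claims follow from the Forman case.

**Ricci–Foster curvature.** Let $Q$ be the signed edge–node incidence matrix with one column deleted. Put $W=\operatorname{diag}(w)$ and $L=Q^TW^{-1}Q$. The symmetrized transfer-current matrix (Burton & Pemantle, 1993)
$$Y=W^{-1/2}QL^{-1}Q^TW^{-1/2}$$
is an orthogonal projection of rank $n-1$, with $Y_{ee}=R_e/w_e$. Differentiating gives $c_{ef}=Y_{ef}^2$ and $J_{ee}=Y_{ee}-Y_{ee}^2\le\frac14$. Now (C1) follows from $Y^2=Y$.

For (C2), we first bound the minors of $Y$. Write $w^U=\prod_{e\in U}w_e$, and let $Q_U$ consist of the rows of $Q$ indexed by $U$. Let $|U|=|V|=k\le n-1$. Apply the Cauchy–Binet formula to the left side of
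$$\det(L+zQ_V^TQ_U)=\det L\cdot\det(I+zQ_UL^{-1}Q_V^T)$$
and compare coefficients of $z^k$. This gives
$$\det L\cdot\det(Q_UL^{-1}Q_V^T)=\sum_{\substack{P\subseteq\mathcal E\\|P|=n-1-k}}\frac1{w^P}\det\begin{pmatrix}Q_P\\Q_U\end{pmatrix}\det\begin{pmatrix}Q_P\\Q_V\end{pmatrix}.$$
Each determinant on the right is $0$ or $\pm1$, because $Q$ is totally unimodular. Comparing with the same identity for $U=V$,
$$|\det(Q_UL^{-1}Q_V^T)|\le\det(Q_VL^{-1}Q_V^T)=w^V\det Y_{VV}\le w^V.$$
Hence $(\det Y_{UV})^2\le w^V/w^U$. Minors of order greater than $n-1$ vanish.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the block $Y_{AB}$. The $k$-th elementary symmetric function of their squares is the sum of the squared $k\times k$ minors of this block. Thus
$$\sigma_k^{2k}\le\sum_{\substack{U\subseteq A,\ V\subseteq B\\|U|=|V|=k}}\frac{w^V}{w^U}\le\frac{(ab)^k}{(k!)^2},$$
and so $\sigma_k\le\mathrm e\sqrt{ab}/k$. Since $A$ and $B$ are disjoint, $Y_{AB}$ is also a block of $Y-I/2$, whence $\sigma_k\le\frac12$. Consequently
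$$\sum_{e\in A,f\in B}c_{ef}=\sum_k\sigma_k^2\le\int_0^\infty\min\Big\{\frac14,\frac{\mathrm e^2ab}{x^2}\Big\}dx=\mathrm e\sqrt{ab}.\qquad\square$$

## B.2 Proof of Theorem 2

Adding a constant to $r$ does not change $\kappa$, so assume $\|r(0)\|_\infty\le D/2$. Fix $0<\eta\le\frac14$ and define
$$u=r+t\kappa,\qquad\varphi(x)=\cosh\big(\eta(|x|-D/2)_+\big),\qquad S(t)=\sum_e\varphi(u_e(t)).$$
The function $\varphi$ is convex with locally Lipschitz derivative. It satisfies $|\varphi'|\le\eta\varphi$, and $\varphi''\le\eta^2\varphi$ almost everywhere. The function $S$ is locally Lipschitz, and $S(0)=m$.

**Step 1: the derivative of $S$.** If $g_e<\gamma$ at time $t$, then
$$u_e'=t\kappa_e'=-t(J\kappa)_e=(J(r-u))_e.$$
Otherwise, Lemma B.1(3) shows that $\kappa_e=\gamma$ throughout $[0,t]$. Then $u_e(t)=r_e(0)$, so $\varphi'(u_e)=0$. In both cases, for almost every $t$, the derivative of $\varphi(u_e)$ is $\varphi'(u_e)(J(r-u))_e$. By (C1),
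$$S'=\sum_{\{e,f\}}c_{ef}\big(\varphi'(u_e)-\varphi'(u_f)\big)\big((r_e-r_f)-(u_e-u_f)\big). \tag{5}$$

**Step 2: the growth of $S$.** Label each pair so that $a=u_e-u_f\ge0$, and put $b=r_e-r_f$. By convexity, its term in (5) is nonpositive unless $a<b$. The bounds on $\varphi'$ and $\varphi''$ give
$$\varphi'(u_e)-\varphi'(u_f)\le\eta^2a\,\mathrm e^{\eta a}\min\{\varphi(u_e),\varphi(u_f)\}.$$
When $a<b$, we have $a(b-a)\mathrm e^{\eta a}\le\psi(b)/4$. Lemma B.2 with $x_e=\varphi(u_e)$ now yields
$$S'\le8K\eta^2S,\qquad\text{so}\qquad S(t)\le m\exp(8K\eta^2t).$$

**Step 3: a bound on $u$.** Put $M=\ln(2m)$. Since $\cosh x\ge\mathrm e^x/2$,
$$\|u(t)\|_\infty\le D/2+M/\eta+8K\eta t.$$
The vector $u$ does not depend on $\eta$. So for each $t$ we may choose $\eta=\min\{\frac14,\sqrt{M/(8Kt)}\}$, which gives
$$\|u(t)\|_\infty\le D/2+4M+\sqrt{32KMt}. \tag{6}$$

**Step 4: the limit and the rate.** By (6), the derivative $(r/t)'=-u/t^2$ is integrable at infinity. Hence $\kappa^*:=-\lim_{t\to\infty}r(t)/t$ exists, and
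$$\kappa(t)-\kappa^*=\frac{u(t)}t-\int_t^\infty\frac{u(s)}{s^2}\,ds.$$
Inserting (6) bounds the right side by $(D+8M)/t+3\sqrt{32KM/t}$. This proves (3), because $3\sqrt{32}<17$. Any two solutions stay at bounded distance by Lemma B.1(2), so they have the same $\kappa^*$.

Finally let $\gamma=\infty$. Since $J$ is positive semidefinite, $\langle\kappa(t)-\kappa(x),\,r(t)-x\rangle\ge0$ for every $x\in\mathbb R^{\mathcal E}$. Divide by $t$ and let $t\to\infty$ to obtain $\langle\kappa(x),\kappa^*\rangle\ge\|\kappa^*\|_2^2$. As $\kappa^*$ is a limit of attainable curvatures, it is the unique point of least norm in their closure. $\square$

**Realization by features.** Let $w_{ij}=\exp\langle\boldsymbol h_i,\boldsymbol h_j\rangle$, and suppose the initial feature matrix $\boldsymbol H(0)$ has linearly independent rows. Let $Z(t)$ be the symmetric matrix with entries $r_{ij}(t)-r_{ij}(0)$ on edges and zero elsewhere. By Lemma B.1(2), its entries are at most $t\|\kappa(0)\|_\infty$ in absolute value. Therefore
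$$\Gamma(t)=\boldsymbol H(0)\boldsymbol H(0)^T+Z(t)+nt\|\kappa(0)\|_\infty I$$
is positive definite. The features $\boldsymbol H(t)=\Gamma(t)^{1/2}\Gamma(0)^{-1/2}\boldsymbol H(0)$ have Gram matrix $\Gamma(t)$, so they form an Attri-DRF for all time.

## B.3 Proof of Theorem 3

> **Theorem B.3** (formal version of Theorem 3). *Consider an Attri-DRF with cosine weights and $K$-diffusive curvature.*
>
> *(a) If it exists on $[0,t]$ with $t>1/K$, then $\|\kappa(t)\|_\infty\le5D_\epsilon\sqrt{K/t}$.*
>
> *(b) Suppose it exists for all time and $\ker J(r)$ consists of the constant vectors for every $r$. Then $\|\kappa(t)\|_\infty\le C\mathrm e^{-\lambda t}$ for $t\ge t_0$, where $C,\lambda,t_0>0$ depend only on $\mathcal G$, the curvature and $\epsilon$.*

The kernel condition holds for $F$ and (4) because $\mathcal G$ is connected. It holds for $\kappa^{\rm RF}$ on biconnected graphs (Chen & Hua, 2026a, Theorem 1.1).

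*Proof of (a).* Rescale time and curvature so that $K=1$. Then $r'=\Phi(r)-r$ and $t>1$. Write $D=D_\epsilon$. For $0\le s\le\tau\le t$ put
$$d(s,\tau)=\|r(\tau)-r(s)\|_\infty,\qquad q(s,\tau)=\|\Phi(r(\tau))-r(s)\|_\infty.$$
Variation of constants and nonexpansiveness give
$$d(s,\tau)\le\int_s^\tau\mathrm e^{\sigma-\tau}q(s,\sigma)\,d\sigma,\qquad q(s,\tau)\le\mathrm e^{-s}q(0,\tau)+\int_0^s\mathrm e^{\sigma-s}d(\sigma,\tau)\,d\sigma. \tag{7}$$
Averaging the identity
$$\Phi(r(\tau))-r(0)=[\Phi(r(\tau))-\Phi(r(\sigma))]+r'(\sigma)+[r(\sigma)-r(0)]$$
over $\sigma\in[0,t]$ shows that $q(0,\tau)\le D+D/t+D\le3D$.

Let $\beta=t^{-1/2}$, $\nu=\beta/(1-\beta)$ and $X=\exp(\nu(s-t)+\beta(t-\tau))$. Define
$$\bar d=5D(1-X),\qquad\bar q=5D(1-(1-\beta)X).$$
Then $\partial_\tau\bar d=\bar q-\bar d$ and $\partial_s\bar q=\bar d-\bar q$. Since $\nu-\beta\ge1/t$, we have $\bar d(s,s)\ge0$ and $\bar q(0,\tau)\ge5D(1-1/\mathrm e)>3D$.

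Let $\mu$ be the maximum of $0$, $d-\bar d$ and $q-\bar q$ over $0\le s\le\tau\le t$. Subtracting the integral equations for $\bar d,\bar q$ from (7) gives $\mu\le(1-\mathrm e^{-t})\mu$, so $\mu=0$. Hence $\|\kappa(t)\|_\infty=q(t,t)\le5D\beta$. Undoing the rescaling proves (a).

*Proof of (b).* By (a), $\kappa(t)\to0$, so $\gamma\ge0$. Lemma B.1(2) then gives $\min\kappa(t)\le0\le\max\kappa(t)$ at all times.

Let $\lambda$ be the minimum of $\langle x,J(r)x\rangle$ over weights in $[\epsilon,2+\epsilon]^{\mathcal E}$ and Euclidean unit vectors with $\min x\le0\le\max x$. It is positive by compactness and the kernel condition.

Choose $t_0>1/K$, with $5D_\epsilon\sqrt{K/t_0}<\gamma$ if $\gamma>0$. After $t_0$, each edge has $g_e<\gamma$ or $\kappa_e=0$. So almost everywhere
$$(\|\kappa\|_2^2)'=-2\langle\kappa,J\kappa\rangle\le-2\lambda\|\kappa\|_2^2.$$
Part (a) bounds $\|\kappa(t_0)\|_2$ independently of the features. $\square$

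## B.4 Proof of Theorem 4

> **Theorem B.4** (formal version of Theorem 4). *There are absolute constants $c,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$, $m\ge\delta^{-2}$ and $D\ge0$.*
>
> *(a) For $\kappa=F$ and for $\kappa=\kappa^0$, some tree with at most $m$ edges, maximum degree three and equal initial weights has $T_\delta\ge c\ln m/\delta^2$.*
>
> *(b) For $\kappa=F$, some tree with at most $m$ edges, maximum degree at most three and $\operatorname{osc}r(0)\le D$ has $T_\delta\ge c(D/\delta+\ln m/\delta^2)$.*
>
> *(c) For every $\epsilon\in(0,1]$, some cubic graph of girth at least six carries a global Attri-DRF with cosine weights, for the mean-zero curvature $\kappa=F+\frac23$, with $\kappa^*=0$ and $T_\delta\ge c/\delta^2$.*

The matching upper bounds are Theorem 2 and Theorem B.3(a).

Every tree has a weight of constant curvature (Lin & Liu, 2026). Explicitly, let $p_{ij}$ be the number of nodes on the $j$ side of $ij$, divided by $|\mathcal E|$. On a tree these transition probabilities come from edge weights, and they give $F\equiv2/|\mathcal E|$. The flow only rescales these weights. Thus $\kappa^*\equiv2/|\mathcal E|$ for $F$, and $\kappa^*\equiv0$ for $\kappa^0=\min\{F,0\}$.

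In (a) and (b), put $\ell=\lfloor1/(3\delta)\rfloor$, and take $\delta_0\le1/24$ so that $\ell\ge8$.

*Proof of (a).* Let $h$ be the largest integer with $3\ell2^h\le m$. Since $m\ge9\ell^2$, we have $2^h\ge\max\{\ell,\sqrt m/2\}$. Take the ball of radius $h$ in the 3-regular tree, and subdivide each edge into $\ell$ edges. Start from $r(0)=0$. We show that at time $t=h\ell^2/64$ some edge has $\kappa_e\le-1/(3\ell)$. Since $\kappa^*\ge0$, this proves (a).

We compare $r$ with a solution that does not see the leaves. The infinite subdivided tree covers the graph $\Theta$ consisting of two nodes joined by three paths of length $\ell$. Run the flow of $F$ on $\Theta$ from zero, and let $\tilde r$ be its lift, restricted to our tree. By symmetry and uniqueness, $\tilde r$ takes equal values on the three edges at each branch node.

Each non-leaf edge has $F_e(0)\le0$. So for either curvature, $\kappa_e=F_e$ on these edges at all times, by Lemma B.1(3). The difference $z=r-\tilde r$ therefore solves
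$$z'=-\bar Jz+\xi,\qquad z(0)=0.$$
Here $\bar J$ is the average of the Jacobian of $F$ over the segment from $\tilde r$ to $r$. It satisfies (C1) with constant $1$, and its coefficients $\bar c_{ef}$ couple only adjacent edges. The source
$$\xi=[F(r)-\kappa(r)]-[F(\tilde r)+\tilde r']$$
is supported on leaf edges. Both brackets have entries in $[0,2]$, so $|\xi_e|\le2$.

We apply the exponential-weight method of Davies (1993). Let $k_e$ be $h\ell$ minus the depth of the deeper endpoint of $e$. Put $\theta=8/\ell\le1$, $a_e=\exp(\theta k_e)$ and $y_e=a_ez_e$. For adjacent edges, $(a_e-a_f)^2\le2\theta^2a_ea_f$. Hence
$$\sum_ea_e^2z_e(\bar Jz)_e=\sum_{\{e,f\}}\bar c_{ef}\big[(y_e-y_f)^2-(a_e-a_f)^2z_ez_f\big]\ge-\theta^2\|y\|_2^2.$$
On leaf edges $a_e=1$. So $\frac12(\|y\|_2^2)'\le\theta^2\|y\|_2^2+2\sqrt{|\mathcal E|}\,\|y\|_2$, and
$$\|y(t)\|_2\le2\sqrt{|\mathcal E|}\,\theta^{-2}\exp(\theta^2t).$$

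An edge at a branch node of depth $\ell$ has $k_e\ge h\ell-\ell-1\ge h\ell/2$. At $t=h\ell^2/64$, using $\ell\le2^h$, such an edge satisfies
$$|z_e|\le\frac{2\sqrt3}{64}\,(8\mathrm e^{-3})^h<\frac{\ln2}2.$$
The three weights at each of these nodes thus differ by factors less than $2$. So the transition probabilities $p_1,p_2,p_3$ from these nodes toward the root are at most $\frac12$. Summing over the $3\ell$ edges nearest the root,
$$\sum\kappa_e=2\big(1+3(\ell-1)+p_1+p_2+p_3\big)-6\ell\le-1.$$
One of these edges has $\kappa_e\le-1/(3\ell)$.

*Proof of (b).* If $D<10\ell$, then (a) suffices, after decreasing $c$. Otherwise take the path with edges $1,\dots,2\ell$, where $\kappa^*\equiv1/\ell$. Set $r(0)=D$ on its left half and $r(0)=0$ on its right half. With $p_k=w_k/(w_k+w_{k+1})$,
$$\sum_{j\le k}F_j=2p_k,\qquad\sum_{j>k}F_j=2(1-p_k).$$
The difference between the means of $r$ on the two halves therefore decreases at rate at most $2/\ell$. At $t=D\ell/4$ this gives $\operatorname{osc}r\ge D/2\ge5\ell$.

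Suppose that every $F_j\ge1/(2\ell)$ at this time. Then $p_k\ge k/(4\ell)$ and $1-p_k\ge(2\ell-k)/(4\ell)$, so
$$\operatorname{osc}r\le\sum_{k=1}^{2\ell-1}\Big|\ln\frac{p_k}{1-p_k}\Big|\le2\ln\frac{(4\ell)^\ell}{\ell!}\le2\ell\ln(4\mathrm e)<5\ell.$$
This is a contradiction, so $T_\delta\ge D\ell/4$. The slower of this path and the tree in (a) proves (b).

*Proof of (c).* On a cubic graph, let $(\mathcal Lv)_e=\frac29\sum_{f\sim e}(v_f-v_e)$, summed over the four edges adjacent to $e$. The curvature $\kappa_e$ is a fixed smooth function of the four differences $r_f-r_e$. When these are at most $1$ in absolute value, Taylor's theorem gives
$$|\kappa_e(r)+(\mathcal Lr)_e|\le C_0\sum_{f\sim e}(r_f-r_e)^2$$
with an absolute constant $C_0$. Put $A=\max\{10,14C_0\}$.

Fix an edge $o$ and a large integer $N$. Let $r_e(0)=0$ if the line-graph distance from $e$ to $o$ is less than $N$, and $r_e(0)=1/A$ otherwise. Constants are stationary, so $0\le r\le1/A$ for all time by Lemma B.1(2). In particular $\kappa^*=0$.

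We use a Cole–Hopf transformation. Since $\mathrm e^x\ge1+x+x^2/3$ for $|x|\le1$,
$$(\partial_t-\mathcal L)\,\mathrm e^{\pm Ar_e}\le\mathrm e^{\pm Ar_e}\Big(AC_0-\frac{2A^2}{27}\Big)\sum_{f\sim e}(r_f-r_e)^2\le0.$$
Let $P(t)$ be the probability that the walk generated by $\mathcal L$, started at $o$, is at distance at least $N$ from $o$ at time $t$. Comparing $\mathrm e^{Ar}$ and $\mathrm e^{1-Ar}$ with the linear heat equation gives
$$Ar_o(t)\le2P(t),\qquad1-Ar_o(t)\le2(1-P(t)). \tag{8}$$

On the infinite cubic tree, the distance of this walk from $o$, when positive, increases at rate $\frac49$ and decreases at rate $\frac29$. It visits zero only finitely often, so it obeys a central limit theorem with speed $\frac29$. Hence there is an absolute $C_1$ such that, for all large $N$, the times $t_\pm=\frac92N\pm C_1\sqrt N$ satisfy $P(t_-)<\frac18$ and $P(t_+)>\frac78$. For fixed $N$, the same inequalities hold on any finite cubic graph of sufficiently large girth, because the number of jumps up to $t_+$ has the same Poisson law on all of them. Fix such a graph.

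By (8), $r_o$ increases by at least $1/(2A)$ between $t_-$ and $t_+$. So $|\kappa_o|\ge1/(4AC_1\sqrt N)$ at some time after $t_-\ge N$. Taking $N=\lfloor(4AC_1\delta)^{-2}\rfloor$ gives $T_\delta\ge c/\delta^2$.

It remains to realize this solution by features. Multiply all weights by $1+\epsilon$, which does not affect the curvature. Let $\Gamma(t)$ have diagonal entries $1$, entries $(1+\epsilon)(\exp r_{ij}(t)-1)\in[0,\frac14]$ on edges, and zeros elsewhere. It is strictly diagonally dominant, hence positive definite. The rows of $\Gamma(t)^{1/2}$ are smooth unit features whose cosine weights are $(1+\epsilon)\exp r_{ij}(t)$. $\square$
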